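# Training for Multi-Group Fairness with Fewer Samples than Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups defined by combinations of sensitive attributes can outnumber the available samples. Monteiro Paes et al. showed that a fixed model can still be tested against exact parity on $K$ groups with about $\sqrt K$ samples, if unfairness is measured by conditional value-at-risk (CVaR). We determine how many i.i.d. samples are needed to *train* a model under a CVaR fairness constraint with an arbitrary tolerance. For a class of VC dimension $d$, tail mass $\beta$ and accuracy $\epsilon$, the answer is
$$\Theta\Big(\frac{d}{\beta\epsilon^2}\Big)+\frac{rK}{(K/d+e/\beta)^{1/r}-1},\qquad r=\Theta\Big(\frac{\log(e/\beta)}{\epsilon}\Big),$$
apart from a factor $\log\log(1/\epsilon)$ when $K$ is close to $d$. For fixed $\beta$ and $\epsilon$, the whole fairness–accuracy trade-off can therefore be learned from a dataset in which almost every group is absent. In this regime we attain the rate with a number of weighted classification calls that does not depend on $K$. The lower bound on the group term holds even for improper, randomized, group-aware learners. Finally, for every fixed continuous symmetric fairness metric and all but countably many nontrivial accuracies, the sample complexity is $\Theta(d^{1/r}K^{1-1/r})$ for an integer $r$ that we identify.

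## I. Introduction

Intersectional fairness asks a model to perform similarly on all groups formed by combining sensitive attributes. The number $K$ of these groups is exponential in the number of attributes, so a dataset may contain no member of most of them.

Monteiro Paes, Suresh, Beutel, Calmon and Beirami [1] showed that an audit can still be informative in this situation. Following [2], they replace the largest performance gap by the average gap over the worst $\beta=1-\alpha$ fraction of the population. They test whether this quantity is zero or at least $\epsilon$ using $O_{\alpha,\epsilon}(\sqrt K)$ i.i.d. samples.

That test concerns one given model, and its null hypothesis is exact parity. In practice some tolerance is allowed [8], and the goal is to find the most accurate model that meets it. Known guarantees for this task need more samples than groups. Those in [4]–[6] depend on the sample size of the smallest group. The bound in [7] depends on the VC dimension of the family of protected subpopulations, which is $K$ when all unions of groups are protected. Ferrara et al. [9] describe the obstacle as a resolution limit, and penalize only disparities that stand out from sampling noise.

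We show that CVaR fairness can be enforced without resolving individual groups, and we determine the cost. Our **main contributions** are:

- We characterize the minimax sample complexity of CVaR-fair training, jointly in $K$, $d$, $\alpha$ and $\epsilon$ (Theorem 1). One formula covers the whole range from the average gap to the maximum gap.
- We estimate the CVaR unfairness of all models in a class simultaneously at this rate (Theorem 2). This also gives the complexity of auditing one model against a tolerance (Corollary 1).
- We give an oracle-efficient training algorithm that attains the rate when there are many groups, and in particular whenever its sample bound is below $K$ (Theorem 3).
- We prove a converse whose group term applies to arbitrary learners (Theorem 4).
- We find the exact exponent of $K$ for every continuous symmetric fairness metric (Theorem 5). The square root in [1] is the case $r=2$ of the sequence $K^{1-1/r}$.

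Our methods build on the estimation of nonsmooth functionals by approximation and moment matching [10]–[17]. For $d=1$, $\beta=1$ and small $\epsilon$, our rate becomes the familiar $K/(\epsilon^2\log K)$ of $L_1$ distance estimation [12], [13]. Exponents of the form $1-1/r$ are known from collision statistics [18], [19]. The factor $\log^2(e/\beta)$ found below resembles the squared logarithm in support size estimation [14]. The sparse functionals in [15] assume that most coordinates vanish, whereas we assume nothing about groups outside the tail. These works estimate properties of one unknown distribution or vector. To our knowledge, the dependence on the CVaR level and on the model class, the training algorithm, and the converse for learners are new.

Section II defines the problem and Section III states the main theorem. Section IV presents the estimator and the algorithm. Section V gives the converse, and Section VI treats general metrics. Proofs are in the appendices.

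## II. Background & Notation

An individual is a tuple $(x,g,y)$ with features $x$, group $g\in[K]$ and label $y\in\{0,1\}$. The features may contain $g$. The population has law $\widetilde P$, and a model $h$ has error $\mathrm{err}(h)=\widetilde P(h(X)\ne Y)$.

As in [1], fairness is measured under an audit law $P$. Statistical parity uses $P=\widetilde P$, and equal opportunity uses $P=\widetilde P(\cdot\mid Y=0)$. Given a known probability vector $\mathbf w$ of group weights, put
$$\mu_g(h)=P(h(X)=1\mid G=g),\qquad \bar\mu(h)=\sum_g w_g\mu_g(h).$$

**Definition 1 (CVaR fairness).** For $\beta=1-\alpha$ and $\theta\in\mathbb R^K$, let
$$\|\theta\|_\beta=\max_{\substack{\lambda\in[0,1]^K\\ \sum_g w_g\lambda_g\le\beta}}\frac1\beta\sum_g w_g\lambda_g|\theta_g|=\min_{t\ge0}\Big\{t+\frac1\beta\sum_g w_g(|\theta_g|-t)_+\Big\}.\tag{1}$$
The unfairness of $h$ is $F(h)=\|\mu(h)-\bar\mu(h)\mathbf 1\|_\beta$.

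The equality in (1) is the Rockafellar–Uryasev formula [3]. The definition in [1] restricts $\lambda$ to $\{0,1\}^K$, which makes no difference when $\mathbf w$ is uniform and $\beta K$ is an integer. For uniform weights, $\beta=1/K$ gives the maximum gap.

We have $\sum_g w_g|\theta_g|\le\|\theta\|_\beta\le\beta^{-1}\sum_g w_g|\theta_g|$ and $\|\mathbf 1\|_\beta=1$. Hence
$$\text{changing }\mu\text{ by }\theta\text{ changes }F\text{ by at most }2\|\theta\|_\beta.\tag{2}$$

**Definition 2 (Weighted sampling).** A learner with budget $n$ fixes a nonrandom group marginal $\mathbf v$. It receives $n$ i.i.d. audit samples, each obtained by drawing $G\sim\mathbf v$ and then an individual from $P(\cdot\mid G)$. It also receives $n$ i.i.d. samples from $\widetilde P$.

**Definition 3 ($\epsilon$-fair learner).** For a class $\mathcal H$, let $\mathrm{OPT}(\tau)=\inf\{\mathrm{err}(h):h\in\mathcal H,\ F(h)\le\tau\}$. A learner is $\epsilon$-fair if, for every data distribution and every given tolerance $\tau$ met by some member of $\mathcal H$, with probability at least $0.99$ it returns $\hat h$ with
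$$F(\hat h)\le\tau+\epsilon,\qquad \mathrm{err}(\hat h)\le\mathrm{OPT}(\tau)+\epsilon.$$
It is *proper* if $\hat h\in\mathcal H$. Let $n^*$ be the least budget with which a proper $\epsilon$-fair learner exists for every $\mathbf w$ and every class of VC dimension at most $d$.

Logarithms are natural, and $c,C$ denote positive universal constants whose values may change. Throughout, $K\ge2$, $d\ge1$, $1/K\le\beta\le1$, and $\epsilon$ is below a universal constant. We make the usual measurability assumptions on $\mathcal H$.

## III. Sample Complexity of CVaR-Fair Training

Define
$$\ell=\log\frac e\beta,\qquad A=\frac Kd+\frac e\beta,\qquad \Lambda=\log A,\qquad N(r)=\frac{rK}{A^{1/r}-1}.$$
Note that $1\le\ell\le\Lambda$ and
$$N(r)=\frac{r^2K}{\Lambda}\cdot\frac{\Lambda/r}{e^{\Lambda/r}-1}.\tag{3}$$
Thus $N(r)/r^2$ is increasing, and a constant factor in front of $N$ can be absorbed into its argument.

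**Theorem 1 (Sample complexity).** There are universal constants $c,C$ such that
$$\max\Big\{\frac{cd}{\beta\epsilon^2},\ N\Big(\frac{c\ell}{\epsilon}\Big)\Big\}\ \le\ n^*\ \le\ \frac{Cd}{\beta\epsilon^2}+N\Big(\frac{C\ell}{\epsilon}\Big).$$
In the window $d<K<d\log^4(1/\epsilon)$, the upper bound is to be multiplied by $\log\log(1/\epsilon)$.

The upper bound follows from Theorem 2 and the lower bound is Theorem 4. Outside the window, the formula has three consequences.

*Many groups.* For fixed $\alpha,\epsilon$ and large $K/d$,
$$n^*=K\,(d/K)^{\Theta(\epsilon/\ell)}.$$
The saving over $K$ is polynomial. Protecting a smaller tail reduces its exponent only logarithmically.

*High accuracy.* If $\epsilon\le\ell/\Lambda$, then
$$n^*=\Theta\Big(\frac{d}{\beta\epsilon^2}+\frac{K\log^2(e/\beta)}{\epsilon^2\log(K/d+e/\beta)}\Big).$$
At $\beta=1/K$ this is the max-gap rate $K(d+\log K)/\epsilon^2$.

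*Fewer samples than groups.* We have $N(r)\le K$ exactly when $r\log(1+r)\le\Lambda$. Up to constants, training with fewer samples than groups is therefore possible precisely when $(\ell/\epsilon)\log(\ell/\epsilon)\lesssim\log(K/d)$.

**Corollary 1 (Auditing with a tolerance).** Let $\mathbf w$ be uniform, let $K\ge\max\{C,\log^4(1/\epsilon)\}$, and evaluate $N$ at $d=1$. For the worst $\tau$, the number of samples needed to distinguish $F(h)\le\tau$ from $F(h)>\tau+\epsilon$ for a fixed model lies between $N(c\ell/\epsilon)$ and $N(C\ell/\epsilon)$.

The proof is in Appendix C. The corollary shows that the square-root rate of [1] does not extend to general tolerances.

## IV. Training for CVaR Fairness

### A. Collecting the data

Split group $g$ into $\lceil Kw_g\rceil$ copies of equal weight, each with the conditional law of $g$. This leaves $F$ unchanged and produces $K'\in[K,2K]$ copies. Take $v_g\propto\lceil Kw_g\rceil$, and assign each sample to a random copy of its group. The copies are then sampled uniformly. For uniform weights this is ordinary sampling with $\mathbf v=\mathbf w$.

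In this section and Appendices A and B, we call the copies groups. Thus $w_g\le1/K$ and $\sum_gw_g^2\le1/K$.

We use a $\mathrm{Poi}(mK')$ number of samples, with $m$ chosen below. A budget of $4mK$ suffices with probability $0.999$ once $mK$ exceeds a constant. The group sizes $M_g\sim\mathrm{Poi}(m)$ are independent. So are the counts
$$S_g(h)=\sum_{i:g_i=g}h(x_i)\sim\mathrm{Poi}(m\mu_g(h)).$$

### B. The estimator

We first replace the positive part in (1) by a convex function whose second derivative is band-limited. Put
$$\gamma=\epsilon/30,\qquad k=\lceil\ell\rceil+1,\qquad \Omega=6k/\gamma.$$
Let $W_0$ have density proportional to $(\sin x/x)^{2k}$, and let $W=\gamma W_0/3$. The characteristic function $\chi$ of $W$ vanishes outside $[-\Omega,\Omega]$. Define $\phi(x)=\mathbb E(x-W)_+$ and $\Phi_u(h)=\sum_gw_g\phi(\mu_g(h)-u)$. Our surrogate is
$$\Psi(h,t)=t+\frac1\beta\sum_gw_g\big[\phi(\mu_g-\bar\mu-t)+\phi(\bar\mu-\mu_g-t)\big]=t+\frac{\Phi_{\bar\mu+t}+\Phi_{\bar\mu-t}-t}{\beta}.\tag{4}$$
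The second equality uses $\phi(-x)=\phi(x)-x$.

**Lemma 1 (Convex surrogate).** We have $0\le\phi'\le1$ and $0\le\phi''\le\Omega$. For every $h$ and $t\ge0$, $\Psi(h,t)\ge F(h)$. For every $h$ there is $t^*\in[0,1]$ such that $\Psi(h,t)\le F(h)+4\gamma$ on $[t^*+\gamma,t^*+2\gamma]$.

If $S\sim\mathrm{Poi}(m\mu)$, then $(1+i\omega/m)^S$ has mean $e^{i\omega\mu}$. We can therefore estimate $\phi'$ one frequency at a time, as in kernel deconvolution [20]. Set
$$m=\frac{\Omega}{A^{1/(1000\Omega)}-1},\qquad s_0=5(m+\Omega),$$
so that $mK=N(1000\Omega)/1000$. Let $E_\omega(s)=(1+i\omega/m)^s$ for $s\le s_0$, and $E_\omega(s)=1$ otherwise. Define
$$\psi_u(s)=\frac12+\frac1\pi\int_0^\Omega\mathrm{Im}\big[e^{-i\omega u}E_\omega(s)\big]\chi(\omega)\frac{d\omega}{\omega}.$$

**Lemma 2 (Estimating the derivative).** For $|u|\le4$, $\mu\in[0,1]$ and $S\sim\mathrm{Poi}(m\mu)$,
$$|\mathbb E\psi_u(S)-\phi'(\mu-u)|\le(\beta\gamma)^{12},\qquad \sup_s|\psi_u(s)|\le B:=2+A^{1/100}\log(5\Omega A).$$

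Our estimates of $\bar\mu$ and $\Phi_u$ are
$$\hat\mu(h)=\frac1m\sum_gw_gS_g(h),\qquad \widehat\Phi_u(h)=\phi(-u)+\frac1m\sum_gw_g\sum_{s=0}^{S_g(h)-1}\psi_u(s).\tag{5}$$
We substitute them into (4) and minimize over a grid of values of $t$. When there are few groups or the tail is very small, we use the plug-in estimator instead.

**Theorem 2 (Uniform estimation).** With the budget in the upper bound of Theorem 1, there is an estimator satisfying $\sup_{h\in\mathcal H}|\widehat F(h)-F(h)|\le\epsilon/2$ with probability at least $0.995$.

The lemmas and the theorem are proved in Appendix A. With this budget, empirical errors are also uniformly within $\epsilon/2$ of true errors, with probability $0.999$. Minimizing empirical error subject to $\widehat F(h)\le\tau+\epsilon/2$ is therefore a proper $\epsilon$-fair learner, and one dataset serves all tolerances.

Theorem 2 also covers a $[0,1]$-valued quality of service $L_h$ of pseudo-dimension $d$. Attach an independent uniform variable $U$ to each sample and use the binary class $\mathbb 1\{U\le L_h\}$.

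### C. An oracle-efficient algorithm

A *weighted classification oracle* returns a minimizer over $\mathcal H$ of $\sum_ic_ih(x_i)$, for given real weights $c_i$. As in [5], our algorithm uses this oracle and outputs a mixture $q$ of models. Write $q(x)=\mathbb E_{h\sim q}h(x)$. Both $\mu_g$ and $\mathrm{err}$ extend linearly to mixtures.

We apply the Frank–Wolfe method [21] to the convex objective
$$J(q,t)=\mathrm{err}(q)+\gamma^{-2}\big(\Psi(q,t)-\tau-4\gamma\big)_+^2,\qquad t\in[0,2].$$
Its derivative involves
$$G_u(q,h)=\sum_gw_g\,\phi'(\mu_g(q)-u)\,\mu_g(h).$$
This is the contribution to $\bar\mu(h)$ from the groups where the rate of $q$ exceeds $u$, with a soft threshold. The data need not reveal which groups these are, but a signed reweighting still estimates the contribution.

Attach independent uniform variables $U_i$ to the samples. Put $f_i(q)=\mathbb 1\{U_i\le q(x_i)\}$ and $S_g(q)=\sum_{i:g_i=g}f_i(q)$, and use these counts in (5). Define
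$$\widehat G_u(q,h)=\frac1m\sum_iw_{g_i}\,\psi_u\big(S_{g_i}(q)-f_i(q)\big)\,h(x_i).\tag{6}$$
Each individual's weight depends on how $q$ treats the *other* sampled members of the same group.

Write $G_\pm(h)=G_{\bar\mu(q)\pm t}(q,h)$ and $a_\pm=G_\pm(1)$, where $1$ is the constant model. Put $\kappa=2\gamma^{-2}(\Psi(q,t)-\tau-4\gamma)_+$. Up to an additive constant, the linearization of $J$ at $(q,t)$ is
$$(h,t')\mapsto\mathrm{err}(h)+\frac\kappa\beta\Big[G_+(h)+G_-(h)-(a_++a_-)\bar\mu(h)+(\beta-1-a_++a_-)t'\Big].\tag{7}$$

**Algorithm 1 (CVaR-fair training).** Start from any $q\in\mathcal H$ and $t=0$. Repeat the following $T$ times, then return $q$.

1. Estimate (7) using empirical error, (5) and (6). Round the thresholds $\hat\mu(q)\pm t$ to the grid $(\beta\gamma)^6\mathbb Z\cap[-4,4]$.
2. Minimize the estimate over $h\in\mathcal H$ with one oracle call, and over $t'\in\{0,2\}$.
3. Set $(q,t)\leftarrow(1-\eta)(q,t)+\eta(h,t')$.

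**Theorem 3 (Efficient achievability).** There is a universal $C$ with the following property. If $A\ge(\beta\epsilon)^{-C}$, then for suitable $\eta$ and $T=\mathrm{poly}(1/\beta,1/\epsilon)$, Algorithm 1 is an $\epsilon$-fair learner with budget $N(C\ell/\epsilon)$. The condition holds whenever this budget is at most $K$.

The proof is in Appendix B.

## V. Converse Results under Weighted Sampling

The converse uses two priors on group rates that the data cannot distinguish. One of them plants many outlying groups, and the other has a very light tail.

**Lemma 3 (Moment-matched priors with different tails).** Let $c_0=1/(400\cdot3^{20})$, $0<\eta\le1/200$ and $\rho=\eta^2/(2e)$. Let $k\ge1$ be an integer, let $a,\Omega>0$ satisfy $a\Omega\ge k$, and put $\gamma=\rho k/\Omega$. There are probability measures $\pi_0,\pi_1$ on $[-a,a]$ with equal moments of all orders at most $a\Omega$ such that
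$$\pi_1(\{0\})\ge0.99,\qquad \pi_1(\{\gamma\}),\ \pi_1(\{-\gamma\})\ge c_0^k,\qquad \int(|\theta|-\lambda_k\gamma)_+\,d\pi_0\le\eta^k\gamma.$$
Here $\lambda_1=0$, and $\lambda_k=1/20$ for $k\ge2$.

The constant $c_0$ does not depend on $\eta$. For small $\beta$, we can therefore choose $k\asymp\ell$ so that the outliers fill the worst $\beta$ fraction while the tail of $\pi_0$ is negligible. This produces the factor $\ell$.

**Theorem 4 (Converse).** For statistical parity with uniform weights, there are classes of VC dimension at most $d$ for which the following hold, whatever marginal $\mathbf v$ is used.

(a) If $K\ge C$, every $\epsilon$-fair learner needs $n\ge N(c\ell/\epsilon)$. This holds even if it may return an arbitrary randomized predictor that reads the group label.

(b) For all $K\ge2$, every proper $\epsilon$-fair learner needs $n\ge\max\{cd/(\beta\epsilon^2),N(c\ell/\epsilon)\}$.

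Both results are proved in Appendix C. An improper learner may correct an unfair model group by group, so (a) also requires showing that it cannot locate the outliers.

## VI. Exact Exponents for Symmetric Fairness Metrics

The constants in Theorem 1 enter the exponent of $K$. For a fixed metric and accuracy, that exponent can be identified exactly.

Take uniform weights, and let $\mathsf F$ be a weakly continuous functional on probability measures on $[0,1]$. Measure unfairness by $F(h)=\mathsf F\big(\frac1K\sum_g\delta_{\mu_g(h)}\big)$. Examples include CVaR fairness at a fixed level, the variance of group rates, and their Gini mean difference. For $r\ge0$, define
$$\omega_r=\max\{\mathsf F(\pi_1)-\mathsf F(\pi_0):\ \pi_0,\pi_1\text{ have the same first }r\text{ moments}\}.$$
Compactness and the Weierstrass theorem give $\omega_r\downarrow0$.

**Theorem 5 (Exact exponent).** If $\omega_r<\epsilon<\omega_{r-1}$ and $K/d$ is sufficiently large, the minimax sample complexity of proper $\epsilon$-fair learning is
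$$\Theta\big(d^{1/r}K^{1-1/r}\big).$$
The constants, including the threshold on $K/d$, depend only on $\mathsf F$ and $\epsilon$. For CVaR fairness with the tolerance restricted to $\tau=0$, the complexity is $\Theta_{\alpha,\epsilon}(\sqrt{dK})$.

The proof is in Appendix D. Exact parity gives a square root because two moments suffice to recognize a point mass.

## VII. Concluding Remarks

*Conclusion.* The CVaR relaxation allows a model to be trained, and certified against any tolerance, with polynomially fewer samples than groups. The saving is governed by the ratio $K/d$ and by the number $\log(e/\beta)/\epsilon$.

*Ethical Considerations.* The guarantee controls the average gap in every union of groups of weight at least $\beta$, including groups that were never sampled. A particular group of much smaller weight can still be treated badly.

*Future Work.* The factor $\log\log(1/\epsilon)$ in the window of Theorem 1 remains open. Our constants are far from optimized, and we have not evaluated Algorithm 1 empirically. The rates are worst-case over $\mathbf w$ and $\tau$. The converse concerns i.i.d. data and does not apply to the attribute specific sampling of [1].

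## References

[1] L. Monteiro Paes, A. T. Suresh, A. Beutel, F. P. Calmon, A. Beirami, "Multi-group fairness evaluation via conditional value-at-risk testing," arXiv:2312.03867.

[2] R. Williamson, A. Menon, "Fairness risk measures," ICML, 2019.

[3] R. T. Rockafellar, S. Uryasev, "Conditional value-at-risk for general loss distributions," *J. Banking & Finance*, 2002.

[4] B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro, "Learning non-discriminatory predictors," COLT, 2017.

[5] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach, "A reductions approach to fair classification," ICML, 2018.

[6] E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth, "Minimax group fairness: Algorithms and experiments," arXiv:2011.03108.

[7] M. Kearns, S. Neel, A. Roth, Z. S. Wu, "Preventing fairness gerrymandering," ICML, 2018.

[8] J. Tang, C. Xie, L. Zhu, "Tolerance-based fairness auditing: Violation certification and sensitivity screening," arXiv:2610.01005.

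[9] A. Ferrara, A. Panisson, F. Cozzi, A. Perotti, F. Bonchi, "Overcoming the resolution limit: Significance-aware regularization for intersectional fairness," arXiv:2611.15427.

[10] O. Lepski, A. Nemirovski, V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, 1999.

[11] T. Cai, M. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[12] G. Valiant, P. Valiant, "The power of linear estimators," FOCS, 2011.

[13] J. Jiao, Y. Han, T. Weissman, "Minimax estimation of the $L_1$ distance," arXiv:1705.00807.

[14] Y. Wu, P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," arXiv:1504.01227.

[15] O. Collier, L. Comminges, A. Tsybakov, "On estimation of nonsmooth functionals of sparse normal means," arXiv:1805.10791.

[16] C. Canonne, A. Jain, G. Kamath, J. Li, "The price of tolerance in distribution testing," COLT, 2022.

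[17] K. Tian, W. Kong, G. Valiant, "Learning populations of parameters," NeurIPS, 2017.

[18] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, 2009.

[19] J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi, "The complexity of estimating Rényi entropy," SODA, 2015.

[20] L. Stefanski, R. Carroll, "Deconvoluting kernel density estimators," *Statistics*, 1990.

[21] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," ICML, 2013.

[22] M. Anthony, P. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge, 1999.

[23] R. DeVore, G. Lorentz, *Constructive Approximation*, Springer, 1993.

## Appendix A. Upper Bound for Uniform Estimation

We use two standard facts about classes of VC dimension $d$ [22].

- **(V1)** With probability $1-e^{-z}$, empirical means from $n$ samples are uniformly within $C\sqrt{(d+z)/n}$ of their expectations.
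- **(V2)** For $\delta\le1/2$, draw $Cd\delta^{-1}\log(1/\delta)$ samples. With probability $0.999$, any two models that agree on them disagree with probability at most $\delta$. The class induces at most $\exp(C'd\log(1/\delta))$ labelings of these samples.

### Proof of Lemma 1

The function $\phi'$ is the distribution function of $W$. By Fourier inversion, its derivative is at most $\Omega/\pi$.

Since $\sin x/x\ge0.84$ on $[-1,1]$,
$$\mathbb E(W-\gamma)_+\le\frac\gamma3\cdot\frac{\int_3^\infty x^{1-2k}dx}{2(0.84)^{2k}}\le\gamma\,6^{-k}\le\beta\gamma.$$
Jensen's inequality gives $\phi(x)\ge x_+$. Symmetry of $W$ gives $\phi(x-\gamma)\le x_++\beta\gamma$. For $t\ge0$ we have $(|x|-t)_+=(x-t)_++(-x-t)_+$. Both claims now follow from (1) and the monotonicity of $\phi$, with $t^*$ a minimizer in (1). ∎

### Proof of Lemma 2

*Bias.* The Poisson law satisfies $\mathbb E\big[\binom Sj\mathbb 1\{S\le s_0\}\big]=\frac{(m\mu)^j}{j!}\Pr(S+j\le s_0)$. Expand $E_\omega$ by the binomial theorem. For $0\le\omega\le\Omega$,
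$$|\mathbb EE_\omega(S)-e^{i\omega\mu}|\le\frac\omega\Omega\sum_{j\ge1}\frac{\Omega^j}{j!}\Pr(S+j>s_0)\le\frac\omega\Omega e^\Omega\Pr\big(\mathrm{Poi}(m+\Omega)>s_0\big)\le\frac\omega\Omega e^{-2\Omega}.$$
The last step uses $\Pr(\mathrm{Poi}(\lambda)>5\lambda)\le e^{-3\lambda}$. Fourier inversion gives
$$\phi'(x)=\frac12+\frac1\pi\int_0^\Omega\sin(\omega x)\chi(\omega)\frac{d\omega}\omega.$$
Since $|\chi|\le1$, the bias is at most $e^{-2\Omega}\le e^{-12\ell/\gamma}\le(\beta\gamma)^{12}$.

*Size.* Put $y=\Omega/m$. Treating $y\le1$ and $y\ge1$ separately gives $(1+1/y)\log(1+y^2)\le4\log(1+y)$. Hence
$$\log|E_\omega(s)|\le\tfrac52\Omega(1+1/y)\log(1+y^2)\le10\,\Omega\log(1+y)=\Lambda/100.$$
Let $\omega_0=m/s_0\le1/5$. For $\omega\le\omega_0$ we have $|E_\omega(s)-1|\le e^{\omega/\omega_0}-1\le2\omega/\omega_0$. On this range the imaginary part in the definition of $\psi_u$ is at most $4\omega+2\omega/\omega_0$ in absolute value, so the integral is at most $3$.

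The rest of the integral is at most $A^{1/100}\log(\Omega/\omega_0)$. Finally, $\Omega/\omega_0=5\Omega(1+y)\le5\Omega A$. ∎

For Lipschitz $\zeta$ and $S\sim\mathrm{Poi}(m\mu)$, we have $\frac{d}{d\mu}\mathbb E\zeta(S)=m\,\mathbb E[\zeta(S+1)-\zeta(S)]$. Integrating from $\mu=0$ and applying Lemma 2 gives
$$|\mathbb E\widehat\Phi_u(h)-\Phi_u(h)|\le(\beta\gamma)^{12}.\tag{8}$$

**Lemma 4 (Concentration).** If $\zeta$ is $(B/m)$-Lipschitz and $0<z\le mK$, then for fixed $h$,
$$\Pr\Big(\Big|\sum_gw_g\big(\zeta(S_g)-\mathbb E\zeta(S_g)\big)\Big|>3B\sqrt{z/(mK)}\Big)\le2e^{-z}.$$

*Proof.* Let $S,S'$ be independent $\mathrm{Poi}(\lambda)$ variables, let $f$ be $1$-Lipschitz, and let $|s|\le1$. By Jensen's inequality and symmetry,
$$\mathbb Ee^{s(f(S)-\mathbb Ef(S))}\le\mathbb E\cosh\big(s(S-S')\big)=e^{2\lambda(\cosh s-1)}\le e^{2\lambda s^2}.$$
The moment generating function of the sum is therefore at most $\exp(2t^2B^2/(mK))$ for $|t|\le mK/B$. Apply Markov's inequality at $t=\pm\sqrt{zmK}/B$. ∎

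### Proof of Theorem 2

Let $A_0$ be a large universal constant.

**Case 1: $A\ge A_0$, $1/\beta\le A^{1/100}$ and $\log(1/\epsilon)\le A^{1/4}$.** Here $K\ge dA/2$. From $e^x-1\le xe^x$ we get $m\ge\Omega^2A^{-1/1000}/\Lambda$. Also $\Omega\le18/(\beta\gamma)$. Thus
$$mK\ge d\gamma^{-2}A^{0.99},\qquad B\le CA^{0.26},\qquad \log\frac1{\beta\gamma}\le CA^{1/4}.\tag{9}$$

Apply (V2) to an independent pilot sample with $\delta=\beta\gamma/2$. By (9), this costs at most $mK$ samples. Choose one representative model for each labeling of the pilot sample.

Since $w_g\le2/K'$, each model $h$ and its representative $h'$ satisfy $\sum_gw_g|\mu_g(h)-\mu_g(h')|\le\beta\gamma$. By (2), $|F(h)-F(h')|\le2\gamma$. We will set $\widehat F(h)=\widehat F(h')$.

Let $\mathcal U=\beta\gamma\mathbb Z\cap[-4,4]$. Apply Lemma 4 to $\hat\mu(h')$ and $\widehat\Phi_u(h')$ for all representatives and all $u\in\mathcal U$, with $z=Cd\log(1/(\beta\gamma))$. By a union bound and (9), with probability $0.999$ every deviation from the mean is at most
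$$3B\sqrt{z/(mK)}\le C\gamma A^{0.26+0.125-0.495}=C\gamma A^{-0.11}\le\beta\gamma.$$

Clip $\hat\mu(h')$ to $[0,1]$ and round it to a point $\tilde\mu\in\mathcal U$. Then $|\tilde\mu-\bar\mu|\le2\beta\gamma$, and (8) gives $|\widehat\Phi_u-\Phi_u|\le2\beta\gamma$. Define
$$\widehat F(h')=\min_{t\in\mathcal U\cap[0,2]}\Big\{t+\frac{\widehat\Phi_{\tilde\mu+t}(h')+\widehat\Phi_{\tilde\mu-t}(h')-t}{\beta}\Big\}.$$
Because $\Phi_u$ is $1$-Lipschitz in $u$, the expression in braces is within $8\gamma$ of $\Psi(h',t)$. Lemma 1 gives $|\widehat F(h')-F(h')|\le12\gamma$. The error over all of $\mathcal H$ is thus at most $14\gamma<\epsilon/2$. The budget is at most $5mK\le N(C\ell/\epsilon)$.

**Case 2: all other parameters.** Use $n$ audit samples without Poissonization. Plug $\hat\mu_g(h)=\frac{K'}n\sum_{i:g_i=g}h(x_i)$ into Definition 1. Let $s=\lceil\beta K\rceil\le2\beta K$. Since $w_g\le1/K$,
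$$\|\theta\|_\beta\le\frac2{\beta K}\max_{|I|\le s}\Big|\sum_{g\in I}\theta_g\Big|.$$
There are at most $(eK'/s)^s\le e^{4\beta K\ell}$ such sets $I$. Each has sampling probability $p_I\le2\beta$.

Take $z=C(d+\beta K\ell)$ and $n\ge z/\beta$. Let $n_I$ be the number of samples in $I$. Bernstein's inequality gives $|n_I/n-p_I|\le C\sqrt{\beta z/n}$, and hence $n_I\le C\beta n$. Given $n_I>0$, (V1) bounds the error of empirical means on these samples by $C\sqrt{z/n_I}$. With probability $0.999$ these bounds hold for all $I$, and then
$$\Big|\sum_{g\in I}\big(\hat\mu_g(h)-\mu_g(h)\big)\Big|\le CK'\sqrt{\beta z/n}\quad\text{for all }I\text{ and }h.$$
By (2), $\sup_h|\widehat F(h)-F(h)|\le C\sqrt{z/(\beta n)}$. It therefore suffices to take
$$n=\frac{Cd}{\beta\epsilon^2}+\frac{CK\ell}{\epsilon^2}.\tag{10}$$

Outside the window, Case 2 implies $A<A_0$, or $1/\beta>A^{1/100}$, or $K\le d$. Each gives $\Lambda\le C\ell$. Inside the window, $\Lambda\le C\ell\log\log(1/\epsilon)$. By (3), $N(r)\ge r^2K/(2\Lambda)$ for $r\ge\Lambda$. In both situations, (10) is within the stated budget. ∎

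## Appendix B. Analysis of Algorithm 1

We prove Theorem 3. Write $\mathrm{poly}$ for a quantity bounded by a fixed power of $1/(\beta\epsilon)$. The constant $C$ in the theorem is chosen last. For large $C$ its hypothesis implies Case 1, so (9) holds.

**Optimization.** Consider any segment in the domain of $J$, parametrized by $[0,1]$. By Lemma 1, $\Psi$ and its first derivative along the segment are $O(1/\beta)$, and its second derivative is $O(\Omega/\beta)$. Hence $J\le H$, and the derivative of $J$ is $H$-Lipschitz, for some $1\le H=O(\Omega/(\beta\gamma)^2)$. Lemma 1 also gives $\inf J\le\mathrm{OPT}(\tau)\le1$.

Suppose that at every iteration, the estimate of (7) is uniformly accurate to $\gamma/2$. Each linear minimization is then accurate to $\gamma$. By convexity, the gap $e_j=J(q_j,t_j)-\inf J$ satisfies
$$e_{j+1}\le(1-\eta)e_j+\eta\gamma+H\eta^2/2.$$
Take $\eta=\gamma/H$ and $T=\lceil\eta^{-1}\log(H/\gamma)\rceil=\mathrm{poly}$. Then $e_T\le3\gamma$. Both terms of $J$ are nonnegative, so
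$$\mathrm{err}(q_T)\le\mathrm{OPT}(\tau)+3\gamma,\qquad F(q_T)\le\Psi(q_T,t_T)\le\tau+6\gamma.$$
It remains to establish the assumed accuracy.

**Bias.** Fix $q$ and $h$. Conditioning on $M_g$ and using $j\Pr(M_g=j)=m\Pr(M_g=j-1)$ gives
$$\mathbb E\widehat G_u(q,h)=\sum_gw_g\,\mu_g(h)\,\mathbb E\psi_u(S_g(q)).$$
By Lemma 2, the bias of $\widehat G_u$ is at most $(\beta\gamma)^{12}$. The same holds for $\widehat\Phi_u(q)$ by (8), and $\hat\mu$ is unbiased.

**Uniform deviation.** The $j$th iterate mixes $j+1$ models with weights fixed in advance. Consider all mixtures $q$ of this form with $j\le T$, all grid points $u$, and all $h\in\mathcal H\cup\{1\}$.

Apart from a deterministic constant, each of $\hat\mu(q)$, $\hat\mu(h)$, $\widehat\Phi_u(q)$ and $\widehat G_u(q,h)$ is a sum of independent terms, one per group. The term for group $g$ is at most $w_gBM_g/m$ in absolute value.

Given the data, the vector of terms is determined by $u$, $j$, and the labelings of the sample by at most $T+2$ models. By Sauer's lemma, the number $Z$ of possible vectors satisfies
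$$\log Z\le\mathrm{poly}\cdot d\log\Big(e+\sum_gM_g/d\Big).$$
Since $m\le1000\Omega^2$, Jensen's inequality gives $\mathbb E\log Z\le\mathrm{poly}\cdot d\Lambda$.

Symmetrize over groups, apply the Rademacher bound for a finite set, and use Cauchy–Schwarz. The expected largest deviation is at most a constant times
$$B\sqrt{\frac{(1+1/m)\,\mathbb E\log Z}{K}}\le\mathrm{poly}\cdot A^{-1/5}.$$
Here we used (9), which also gives $1/m\le A^{0.01}$.

Put $\delta=(\beta\gamma)^6$. For large $C$, Markov's inequality shows that with probability $0.999$ all these estimates are within $2\delta$ of their targets. The rounded thresholds are then within $3\delta$ of theirs.

The function $G_u$ is $\Omega$-Lipschitz in $u$, and $\Phi_u$ is $1$-Lipschitz. Also $\kappa=O(1/(\beta\gamma^2))$, and the bracket in (7) is $O(1)$. The error in the second term of (7) is therefore
$$O\big(\Omega\delta/(\beta\gamma)^2\big)=O\big((\beta\gamma)^3\big)\le\gamma/4.$$
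By (V1) and (9), empirical error is uniformly accurate to $\gamma/4$ with probability $0.999$. This gives the assumed accuracy with budget $4mK\le N(C\ell/\epsilon)$.

Finally, let $r=C\ell/\epsilon$. If $N(r)\le K$, then $A\ge(1+r)^r\ge e^r\ge(\beta\epsilon)^{-C}$. ∎

## Appendix C. Proofs of the Converse Results

The symbols $k,\gamma,\Omega,m,\eta$ are chosen afresh in this appendix.

### Proof of Lemma 3

We use two inequalities of Bernstein [23]. If $p$ has degree at most $a\Omega$ and $\|p\|=\max_{[-a,a]}|p|$, then
$$|p'(x)|\le\frac{a\Omega\|p\|}{\sqrt{a^2-x^2}}\quad(|x|<a),\qquad |p(z)|\le\|p\|\Big(\frac{|z|}a+\sqrt{1+\frac{|z|^2}{a^2}}\Big)^{a\Omega}\le\|p\|e^{\Omega|z|}\quad(z\in\mathbb C).$$

**Step 1: an extrapolation measure.** Let $\nabla$ be the forward difference with step $\gamma/(20k)$. Define a signed measure by
$$\nu_0(f)=f(\gamma)-\sum_{j<k}\binom{20k}j\nabla^jf(0).$$
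By Newton's formula, it annihilates polynomials of degree less than $k$. Its total variation is at most $3^{20k}$.

Let $\nu$ be the sum of $\nu_0$ and its reflection about zero, divided by $400\cdot3^{20k}$. Then $\nu$ has total variation at most $1/200$, and positive atoms of mass at least $c_0^k$ at $\pm\gamma$. Its other atoms lie in $[-\lambda_k\gamma,\lambda_k\gamma]$. Being symmetric, it annihilates polynomials of degree less than $k'=\max\{k,2\}$.

**Step 2: $\nu$ is small on polynomials of much higher degree.** Let $f$ have degree at most $a\Omega$ and satisfy $|f(x)|\le1+|x|/\gamma$ on $[-a,a]$. Write $f(x)=f(0)+xp(x)$.

For $1/(4\Omega)\le|x|\le a$, we have $|p(x)|\le8\Omega+1/\gamma\le9\Omega/\rho$. On the remaining interval $|p'|\le2\Omega\|p\|$, so $|p|\le9\Omega/\rho+\|p\|/2$ there. Hence $\|p\|\le18\Omega/\rho$.

Write $f(x)-f(0)=\sum_{j\ge1}b_j(\Omega x)^j$. Cauchy's estimate on the circle $|z|=j/\Omega$ gives $|b_j|\le(18/\rho)\,j\,(e/j)^j$. On the support of $\nu$ we have $\Omega|x|\le\rho k$. Therefore
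$$|\nu(f)|\le\frac1{200}\cdot\frac{18}\rho\sum_{j\ge k'}(2e\rho)^j\le(2e\rho)^{k'-1}\le(2e\rho)^{k/2}=\eta^k.$$

**Step 3: correcting the higher moments.** Equip $C[-a,a]$ with the norm $\sup|f(x)|/(1+|x|/\gamma)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu'$ that agrees with $\nu$ on polynomials of degree at most $a\Omega$ and satisfies
$$\int(1+|x|/\gamma)\,d|\nu'|\le\eta^k.$$
Using Jordan decompositions, set
$$\pi_1=\nu^++(\nu')^-+p_0\delta_0,\qquad \pi_0=\nu^-+(\nu')^++p_0\delta_0.$$
These measures have equal mass, and a common $p_0\ge0.99$ makes both probability measures. Their difference is $\nu-\nu'$, so their moments match. The tail bound holds because $\nu^-$ is supported in $[-\lambda_k\gamma,\lambda_k\gamma]$. ∎

### Proof of Theorem 4(a)

**Parameters.** Set
$$c_1=\frac{10^{-8}c_0^2e^{-12}}{4096},\qquad \eta=\frac{c_1^3}{2000},\qquad k=\max\Big\{1,\Big\lfloor\frac{\log(1/\beta)}{\log(1/c_1)}\Big\rfloor\Big\}.$$
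With $\rho$ as in Lemma 3, put $\gamma=4\epsilon/c_1$ and $\Omega=\rho k/\gamma$. Then $k\le\ell$, $k\asymp\ell$ and $\beta\ge c_1^{2k}$. Also $\Omega\asymp\ell/\epsilon$, so $\Omega\ge4\ell$ for small $\epsilon$. Assume $K\ge1/c_1$.

Suppose that $n\le N(\Omega/420)$, and put $m=30n/K$. Then
$$\Omega^2/m\ge\Omega\log(1+\Omega/m)\ge420\Lambda.\tag{11}$$
In particular $m\gamma^2\le k$. Let $a=\min\{1/4,\Omega/(4e^2m)\}$. By (11), $a\Omega\ge k$, so Lemma 3 supplies priors $\pi_0,\pi_1$.

**The priors are indistinguishable.** Let
$$Q_\theta=\mathrm{Poi}\big(m(\tfrac12+\theta)\big)\otimes\mathrm{Poi}\big(m(\tfrac12-\theta)\big),\qquad Q_\pi=\int Q_\theta\,d\pi(\theta).$$
The likelihood ratios $L_\theta=dQ_\theta/dQ_0$ satisfy $\mathbb E_{Q_0}L_\theta L_{\theta'}=e^{4m\theta\theta'}$. By Cauchy–Schwarz and moment matching,
$$\mathrm{TV}(Q_{\pi_0},Q_{\pi_1})^2\le\sum_{j>a\Omega}\frac{(4ma^2)^j}{j!}\le\Big(\frac{4ema}{\Omega}\Big)^{a\Omega}.$$
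Put $y=\Omega/m$. If $y\le e^2$, this gives $\log(1/\mathrm{TV})\ge\Omega y/(8e^2)$. Otherwise it gives $\log(1/\mathrm{TV})\ge(\Omega/8)\log(y/e)$. Both bounds are at least $\Omega\log(1+y)/60$. By (11),
$$\mathrm{TV}(Q_{\pi_0},Q_{\pi_1})\le A^{-7}\le\frac1{400A}.\tag{12}$$

**The outliers cannot be located.** We have $\mathbb E_{Q_0}[1/L_{\pm\gamma}]=\exp\big(4m\gamma^2/(1-4\gamma^2)\big)\le e^{6k}$. Apply Markov's inequality to $1/L_\gamma$, $1/L_{-\gamma}$ and $dQ_{\pi_1}/dQ_0$. With $Q_0$-probability at least $0.97$, the posterior under $\pi_1$ gives each of $\pm\gamma$ mass at least
$$p_*=10^{-4}(c_0e^{-6})^k.$$
Call such an observation *ambiguous*. Since $Q_{\pi_1}\ge0.99\,Q_0$, an observation from $Q_{\pi_1}$ is ambiguous with probability at least $0.96$.

**The instance.** A feature vector is $x=(g,j,p,b,u)$, with $j\in[d]$, $p\in\{0,\dots,32\}$ and bits $b,u$. For $\sigma\in[32]^d$, let $h_\sigma(x)=u$ if $p=\sigma_j$, and $h_\sigma(x)=b$ otherwise. No two points with the same $j$ are shattered, so the VC dimension is at most $d$.

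Put $D=\min\{d,\lfloor K/128\rfloor\}$ and $s=\lfloor K/(64D)\rfloor$. Then $K/128\le Ds\le K/64$ and $s\le2A$. Choose $32Ds$ groups with $v_g\le2/K$ and call them *hard*. Arrange them in $D$ blocks, each consisting of $32$ parts of $s$ groups. Members of a hard group carry its block and part as $(j,p)$. All other individuals have $(j,p)=(1,0)$.

The population has a uniform group marginal. In group $g$, let $b\sim\mathrm{Ber}(\frac12+\theta_g)$, let $u$ be an independent fair bit, and let the label equal $b$.

Draw $\sigma$ uniformly, and call the groups in part $\sigma_j$ of each block $j$ *bad*. Draw the $\theta_g$ independently, from $\pi_1$ for bad groups and from $\pi_0$ for other hard groups. Set $\theta_g=0$ elsewhere.

Give the learner a $\mathrm{Poi}(m)$ sample from each hard group. The counts of $b=1$ and $b=0$ are sufficient and have law $Q_{\theta_g}$. By thinning, and by simulating the other groups, the learner can produce $\mathrm{Poi}(10n)$ samples of each kind in Definition 2. Both counts are at least $n$ except with probability $0.003$. It therefore suffices to show that any learner on this Poisson data fails with probability more than $0.013$.

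**The class contains a fair model.** Every model in the class has error $Ds/(2K)$. The rate of $h_\sigma$ is $\frac12+\theta_g$ on hard groups that are not bad, and $\frac12$ elsewhere. By (1), (2), Lemma 3 and Markov's inequality, with probability $0.99$,
$$F(h_\sigma)\le2\lambda_k\gamma+200\eta^k\gamma/\beta\le\tau:=(2\lambda_k+c_1/10)\gamma.\tag{13}$$

**An accurate output uses $b$ on most bad groups.** Any output, including a randomized one, has rates $\mu_g(\hat h)=o_g+\iota_g\theta_g$. Here $o_g$ and
$$\iota_g=\Pr(\hat h=1\mid g,b=1)-\Pr(\hat h=1\mid g,b=0)$$
are determined by $\hat h$. Since $|\theta_g|\le1/4$, the error in group $g$ is at least $(1-\iota_g)/4$.

If $\mathrm{err}(\hat h)\le Ds/(2K)+\epsilon$ and $\epsilon\le1/256$, at most $4Ds+8\epsilon K\le8Ds$ groups can have $\iota_g<1/2$. Let $V$ be the set of hard groups with $\iota_g\ge1/2$, provided there are at least $24Ds$ of them. Otherwise the output is inaccurate, and we let $V$ consist of all hard groups.

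By (12), the laws of the data given two values of $\sigma_j$ differ by at most $2s/(400A)\le0.01$ in total variation. Hence the expected number of bad groups in $V$ is at least $24Ds/32-0.01Ds=0.74Ds$.

Let $V'$ consist of the bad groups in $V$ with ambiguous observations. Then $\mathbb E|V'|\ge0.7Ds$ and $|V'|\le Ds$. So $|V'|\ge Ds/4$ with probability at least $0.6$.

**Such an output is unfair.** Condition on $\sigma$, the data and the learner's randomness, and suppose $|V'|\ge Ds/4$. The $\theta_g$ are still independent. Form at least $K/2048$ disjoint pairs $(g,g')$ in $V'$, ordered so that $o_g\ge o_{g'}$.

Each pair independently has $(\theta_g,\theta_{g'})=(\gamma,-\gamma)$ with probability at least $p_*^2\ge4096c_1^k$. We have $c_1^kK\ge1$: this is assumed for $k=1$, and for $k\ge2$ it follows from $c_1^k\ge\beta$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Thus at least $c_1^kK$ pairs take these values, with conditional probability at least $1/2$.

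If the output is accurate, each such pair has $\mu_g(\hat h)-\mu_{g'}(\hat h)\ge\gamma$. One of its two groups is then at distance at least $\gamma/2$ from $\bar\mu(\hat h)$. Consequently
$$F(\hat h)\ge\frac\gamma2\min\{1,c_1^k/\beta\}.$$
For $k\ge2$ this bound is $\gamma/2$, while $\tau\le\gamma/5$. For $k=1$ it is at least $c_1\gamma/2$, while $\tau=c_1\gamma/10$. Since $\epsilon=c_1\gamma/4$, both cases give $F(\hat h)>\tau+\epsilon$.

With probability at least $0.3-0.01$, (13) holds and the learner violates one of its two guarantees. Hence $n>N(\Omega/420)\ge N(c\ell/\epsilon)$ is necessary. ∎

### Proof of Theorem 4(b)

Let $x=(j,b)$ with $j\in\{0,\dots,d\}$ and $b\in\{\pm1\}$. For $\sigma\in\{\pm1\}^d$, put $\sigma_0=1$ and $h_\sigma(x)=\mathbb 1\{b=\sigma_j\}$. Labels are independent fair bits.

Let $I$ consist of the $\lceil\beta K/2\rceil$ groups with the smallest $v_g$. Its weight lies between $\beta/2$ and $\min\{\beta,2/3\}$. In these groups $j$ is uniform on $[d]$, and elsewhere $j=0$. Given $j$, let $b=\sigma_j$ with probability $\frac12+30\epsilon$.

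Then $F(h_\sigma)=0$. If $\sigma'$ differs from $\sigma$ in a fraction $f$ of its coordinates, then
$$F(h_{\sigma'})\ge\tfrac12\cdot\tfrac13\cdot60\epsilon f=10\epsilon f.$$
A proper learner with $\tau=0$ therefore achieves $\mathbb Ef\le0.11$.

At most $2\beta n$ samples fall in $I$ in expectation. The KL divergence between the data laws at neighboring values of $\sigma$ is thus at most $C\beta n\epsilon^2/d$. If this is at most $1/8$, Pinsker's inequality and Assouad's lemma give $\mathbb Ef\ge3/8$ for some $\sigma$. Hence $n\ge cd/(\beta\epsilon^2)$.

The bound $N(c\ell/\epsilon)$ follows from (a) when $K\ge1/c_1$. For smaller $K$, it follows from the bound just proved, because $N(r)\le r^2K$ and $\ell^2\le C/\beta$. Use whichever of the two classes gives the larger bound. ∎

### Proof of Corollary 1

For the upper bound, apply Theorem 2 with $d=1$. The term $1/(\beta\epsilon^2)$ is absorbed by (9) in Case 1, and by $1/\beta\le K$ in Case 2.

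For the lower bound, use the instance of Theorem 4(a) with $d=1$. It has $32$ models, all with the same error. Amplify a test by a constant number of repetitions, and run it on the pairs $(g_i,h(x_i))$ for each model. Returning any accepted model is an $\epsilon$-fair learner on this instance. The constant overhead is absorbed by (3). ∎

## Appendix D. Proof of Theorem 5

Constants in this appendix may depend on $\mathsf F$ and $\epsilon$.

**Upper bound.** Since $\omega_r<\epsilon$, compactness gives $\xi\in(0,1)$ with the following property: measures whose first $r$ moments agree within $\xi$ have $\mathsf F$-values within $\epsilon$.

By (V2), $O(d)$ pilot samples produce $e^{O(d)}$ representatives such that each model disagrees with its representative with probability at most $\xi/(4r)$. The first $r$ moments of their group rates then differ by at most $\xi/4$.

Take $\mathrm{Poi}(m)$ samples per group, with $m=C(d/K)^{1/r}\le1$. Each group independently receives at least $r$ samples with probability $p\ge m^r/(e\,r!)$. For $j\le r$, the statistic
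$$\frac1{pK}\sum_{g:M_g\ge r}\ \prod_{i=1}^jh(x_{g,i})$$
is unbiased for $\frac1K\sum_g\mu_g(h)^j$. The sum consists of independent Bernoulli variables with total mean at most $pK$, and $pK$ is a large multiple of $d$. By Bernstein's inequality, with probability $0.999$ these statistics are accurate to $\xi/4$ for all representatives.

Call $h$ feasible if some $\pi$ with $\mathsf F(\pi)\le\tau$ has its first $r$ moments within $\xi/2$ of the estimates for the representative of $h$. Every model with $F(h)\le\tau$ is feasible, and every feasible model has $F(h)\le\tau+\epsilon$. Minimize empirical error over feasible models. The budget is $O(d+mK)=O(d^{1/r}K^{1-1/r})$.

**Lower bound.** Choose $\pi_0,\pi_1$ with the same first $r-1$ moments and $\mathsf F(\pi_1)-\mathsf F(\pi_0)>\epsilon$. A slight affine contraction toward $1/2$ preserves both properties. We may therefore assume that both are supported in $[\zeta,1-\zeta]$ for some $\zeta>0$.

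Choose $\tau$ with $\mathsf F(\pi_0)<\tau<\mathsf F(\pi_1)-\epsilon$. Decrease $\zeta$ so that these inequalities persist when either measure moves by $2\zeta$ in Kolmogorov distance.

Let $x\in\{0,1\}^{2^d}$ and $h_j(x)=x_j$, with independent fair labels. Draw a hidden index $j^*$ uniformly. Within group $g$, the coordinates of $x$ are independent with means $\mu_{g,j}$.

At most $\zeta K$ groups have $v_g>1/(\zeta K)$. For these, set all means to $1/2$. For the others, draw the $\mu_{g,j}$ independently, from $\pi_0$ if $j=j^*$ and from $\pi_1$ otherwise.

For large $K/d$, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound show that, with probability $0.99$, $F(h_{j^*})\le\tau$ and all other models have $F>\tau+\epsilon$. A proper $\epsilon$-fair learner therefore identifies $j^*$ with probability $0.98$. By Fano's inequality, the data carry at least $d/2$ nats about $j^*$.

Condition on the group labels of the samples. Compare the data law given $j^*$ with the reference law that uses $\pi_1$ in place of $\pi_0$. Only coordinate $j^*$ differs, and only in groups with $v_g\le1/(\zeta K)$.

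Such a group contributes no KL divergence if $M_g<r$, because its observations depend only on the first $r-1$ moments. Otherwise it contributes at most $M_g\log(1/\zeta)$. Moreover,
$$\mathbb E\big[M_g\mathbb 1\{M_g\ge r\}\big]\le r\,\mathbb E\binom{M_g}r\le\Big(\frac{2n}{\zeta K}\Big)^r.$$
Thus $d/2\le K\big(2n/(\zeta K)\big)^r\log(1/\zeta)$, which gives $n\ge c\,d^{1/r}K^{1-1/r}$.

**Exact parity.** CVaR unfairness vanishes only at point masses, and these are determined by their first two moments. The compactness argument for the upper bound therefore applies at $\tau=0$ with $r=2$.

For the lower bound, take $r=2$, $\pi_0=\delta_{1/2}$ and $\pi_1=\frac12(\delta_{1/4}+\delta_{3/4})$. Then $F(h_{j^*})=0$ exactly and $\mathsf F(\pi_1)=1/4>\epsilon$. The same argument gives $n\ge c\sqrt{dK}$. ∎
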